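\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Pre-Loglog Theorem for Regular Fading with
Finitely Many Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Consider a noncoherent discrete-time fading channel with Gaussian
  noise, an average-power constraint, and finitely many paths, whose
  gains are independent zero-mean stationary processes of finite
  variance and finite differential entropy rate. Koch and Lapidoth
  showed that the ratio of its capacity to loglog(SNR) tends to 1 as
  the signal-to-noise ratio (SNR) grows. This paper gives an elementary
  proof under the same assumptions. The converse shows that each output
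  conveys at most a constant beyond the entropy of one integer, the
  order of magnitude of the largest input affecting it. The direct part
  sends powers of an integer and recovers their exponents by rounding.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The subject of this paper is the growth of the capacity of noncoherent
multipath fading channels with the signal-to-noise ratio (SNR). The
fading is assumed to be \emph{regular}, that is, of finite differential
entropy rate.

With a single path, capacity grows like $\log\log\SNR$; see Taricco and
Elia \cite{te} for memoryless Rayleigh fading and Lapidoth and Moser
\cite{lm} for general fading laws. With infinitely many paths it can be
bounded \cite{klitw}. Koch and Lapidoth \cite{kl} proved that with any
finite number of paths the ratio of capacity to $\log\log\SNR$ still
tends to $1$.

Their converse rests on a duality bound from \cite{lm}, on the
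asymptotics of the Gamma function, and on two estimates from
\cite{klitw}: an entropy bound obtained from the entropy power
inequality, and a lower bound on an expected logarithm. The journal
version \cite{klj} dispenses with the last estimate and keeps the rest.
The direct part of \cite{kl} evaluates a mutual-information inequality
of Lapidoth \cite[Lemma~4]{net} for circularly-symmetric inputs of
log-uniform magnitude. For flat Gaussian fading there is a streamlined
duality argument by Durisi and B\"olcskei \cite{db}, and Godavarti
\cite{god} obtains the double logarithm for memoryless Rayleigh fading
by counting distinguishable levels on a logarithmic scale.

We show that such a count proves the multipath theorem for all the
fading laws allowed in \cite{kl}, with none of the tools just listed.
Besides the basic rules for entropy and Jensen's inequality, we use only
Fano's inequality and the maximum-entropy properties of the Gaussian and
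geometric laws \cite{ct}. We first recall the setting of \cite{kl}.

\subsection{Channel Model}
\label{sub:channel}
Fix an integer $L\geq 0$. Complex inputs $x_1,x_2,\ldots$ produce the
outputs
\begin{equation}
  Y_k=\sum_{\ell=0}^{L}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad k\geq 1,
  \label{eq:channel}
\end{equation}
with the convention that $x_j=0$ for $j\leq 0$. The noise samples $Z_k$
are independent circularly-symmetric complex Gaussians of mean zero and
variance $\sigma^2>0$. Each gain process $\{H_k^{(\ell)}\}_{k\geq1}$ is
complex, stationary, and of mean zero, but need not be Gaussian or
ergodic. Put
\begin{equation*}
  \alpha_\ell\triangleq\E{|H_1^{(\ell)}|^2},\quad
  h_\ell\triangleq\lim_{n\to\infty}\frac1n
  h\big(H_1^{(\ell)},\ldots,H_n^{(\ell)}\big),
\end{equation*}
and let $\cL\triangleq\{\ell:\alpha_\ell>0\}$ be the set of active
paths. The gains of the other paths vanish almost surely. We assume
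\begin{equation}
  \alpha_0>0,\qquad \max_{0\leq\ell\leq L}\alpha_\ell<\infty,\qquad
  \min_{\ell\in\cL}h_\ell>-\infty. \label{eq:assume}
\end{equation}
The $L+1$ gain processes, the noise process, and the input sequence are
mutually independent. The two terminals know only the law of the gains.

\subsection{Channel Capacity}
\label{sub:capacity}
We write $A_1^n$ for $(A_1,\ldots,A_n)$, $\Ent(\cdot)$ for discrete
entropy, and $\log$ for the natural logarithm. With
$\SNR\triangleq P/\sigma^2$, the capacity is
\begin{equation}
  C(\SNR)\triangleq\varliminf_{n\to\infty}\frac1n\sup
  I\big(X_1^n;Y_1^n\big), \label{eq:capacity}
\end{equation}
where the supremum runs over the input laws for which
\begin{equation}
  \frac1n\sum_{k=1}^n\E{|X_k|^2}\leq P. \label{eq:power}
\end{equation}
The lower limit in \eqref{eq:capacity} follows \cite{klj}, whereas
\cite{kl} uses a limit. The choice is immaterial here, because our upper
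bound holds for every $n$. The \emph{pre-loglog} is
\begin{equation*}
  \Lambda\triangleq\varlimsup_{\SNR\to\infty}
  \frac{C(\SNR)}{\log\log\SNR}.
\end{equation*}

\subsection{Main Result}
\label{sub:result}

\begin{theorem}[Koch and Lapidoth \cite{kl}]
  \label{thm:main}
  For every finite $L$, the channel of Section~\ref{sub:channel}
  satisfies
  \begin{equation*}
    \Lambda=\lim_{\SNR\to\infty}\frac{C(\SNR)}{\log\log\SNR}=1.
  \end{equation*}
\end{theorem}

Our contribution is the proof in Section~\ref{sec:proof}. It retains
three devices from earlier work. Two appear in the converse of
\cite[Sec.~3.1]{net}: conditioning on a discrete function of the input
at the cost of its entropy (there, the ordering of the input
magnitudes), and isolating the largest input by conditioning on the
other gains. The third is to let the power rise within a block, as
\cite{kl} does following \cite{net}.

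\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Section~\ref{sub:upper} shows that the upper limit of
$C(\SNR)/\log\log\SNR$ is at most $1$, and Section~\ref{sub:lower} shows
that the lower limit is at least $1$. After dividing inputs and outputs
by $\sigma$, we may take $\sigma^2=1$ and $P=\SNR$.

\subsection{Converse}
\label{sub:upper}
Let $X_1^n$ satisfy \eqref{eq:power}. Regard the noise as one more
active path, whose gain is $Z_k$ and whose input is always $1$. The
order of magnitude of the largest input affecting $Y_k$ is then the
nonnegative integer
\begin{equation}
  M_k\triangleq\Big\lfloor\log\max\Big\{1,\,
  \max_{\ell\in\cL}|X_{k-\ell}|^2\Big\}\Big\rfloor. \label{eq:M}
\end{equation}
Since $h(Y_k|Y_1^{k-1})\leq h(Y_k)$ and
$h(Y_k)-h(Y_k|M_k)=I(M_k;Y_k)\leq\Ent(M_k)$, we have
\begin{multline}
  I\big(X_1^n;Y_k\big|Y_1^{k-1}\big)\\
  \leq\Ent(M_k)+h(Y_k|M_k)-h\big(Y_k\big|X_1^n,Y_1^{k-1}\big).
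  \label{eq:split}
\end{multline}
These differential entropies are finite, as they lie between $h(Z_k)$
and $\log(\pi e\,\E{|Y_k|^2})$. We bound the three terms in turn.

The geometric law maximizes entropy on the nonnegative integers for a
given mean $\mu$, and its entropy is
$\log(1+\mu)+\mu\log(1+1/\mu)\leq\log(1+\mu)+1$. Hence
\begin{equation}
  \Ent(M_k)\leq\log\big(1+\E{M_k}\big)+1. \label{eq:first}
\end{equation}

Let $\beta\triangleq1+\sum_\ell\alpha_\ell$. Given $X_1^n$, the second
moment of $Y_k$ is
$1+\sum_\ell\alpha_\ell|X_{k-\ell}|^2\leq\beta e^{M_k+1}$, so the same
bound holds given $M_k$. A complex random variable of second moment $s$
has differential entropy at most $\log(\pi es)$. Hence
\begin{equation}
  h(Y_k|M_k)\leq\E{M_k}+\log(\pi e^2\beta). \label{eq:second}
\end{equation}

For the third term, fix $X_1^n=x_1^n$ and pick a path, possibly the
noise, that attains the maximum in \eqref{eq:M}. Call its gain process
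$\{G_j\}$. It contributes to $Y_k$ a term $aG_k$, where $a$ is a
constant with $\log|a|^2\geq M_k$. Condition on all gains and noise
samples up to time $k$ except $G_k$. This determines $Y_1^{k-1}$ and
$Y_k-aG_k$, so by the independence assumptions
\begin{equation*}
  h\big(Y_k\big|X_1^n=x_1^n,Y_1^{k-1}\big)
  \geq\log|a|^2+h\big(G_k\big|G_1^{k-1}\big).
\end{equation*}
By stationarity, $h(G_k|G_1^{k-1})$ is at least the entropy rate of
$\{G_j\}$, which is at least
$h_*\triangleq\min\{\log(\pi e),\min_{\ell\in\cL}h_\ell\}>-\infty$.
Averaging over the inputs gives
\begin{equation}
  h\big(Y_k\big|X_1^n,Y_1^{k-1}\big)\geq\E{M_k}+h_*. \label{eq:third}
\end{equation}

The terms $\E{M_k}$ in \eqref{eq:second} and \eqref{eq:third} cancel in
\eqref{eq:split}. With $K\triangleq\log(\pi e^3\beta)-h_*$, this leaves
\begin{equation}
  I\big(X_1^n;Y_k\big|Y_1^{k-1}\big)\leq\log\big(1+\E{M_k}\big)+K.
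  \label{eq:summand}
\end{equation}
Now $M_k\leq\log\big(1+\sum_{\ell=0}^L|X_{k-\ell}|^2\big)$, so Jensen's
inequality and \eqref{eq:power} give
$\frac1n\sum_{k=1}^n\E{M_k}\leq\log(1+(L+1)P)$. We average
\eqref{eq:summand} over $k$. By the chain rule and the concavity of the
logarithm,
\begin{equation}
  \frac1nI\big(X_1^n;Y_1^n\big)
  \leq\log\Big(1+\log\big(1+(L+1)P\big)\Big)+K. \label{eq:UPPER}
\end{equation}
As $K$ depends only on the law of the gains, $\Lambda\leq1$.

\subsection{Direct Part}
\label{sub:lower}
Fix an integer $\tau\geq L+2$, and let $P$ be so large that
\begin{equation*}
  m\triangleq\left\lfloor\frac{\log P}{2\tau\log\tau}\right\rfloor\geq1.
\end{equation*}
Let $r_k\in\{0,\ldots,\tau-1\}$ be the remainder of $k-1$ modulo $\tau$.
Draw $U_1,U_2,\ldots$ independently, with $U_k$ uniform on
$\{r_km+1,\ldots,r_km+m\}$, and send
\begin{equation*}
  X_k=\tau^{U_k}.
\end{equation*}
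Then $\tau\leq X_k\leq\tau^{\tau m}\leq\sqrt P$, so \eqref{eq:power}
holds. The receiver estimates $U_k$ by rounding $\log_\tau|Y_k|$ to the
nearest integer.

Consider a time $k$ with $r_k\geq L$. For $\ell=1,\ldots,L$ we have
$r_{k-\ell}<r_k$, hence $U_{k-\ell}<U_k$ and $X_{k-\ell}\leq X_k/\tau$.
Dividing \eqref{eq:channel} by $X_k\geq\tau$ therefore gives
\begin{equation*}
  \left|\frac{Y_k}{X_k}-H_k^{(0)}\right|\leq\frac{V_k}{\tau},
  \qquad V_k\triangleq|Z_k|+\sum_{\ell=1}^L\big|H_k^{(\ell)}\big|.
\end{equation*}
The estimate is correct if $\tau^{-1/2}<|Y_k/X_k|<\tau^{1/2}$, and thus
whenever
\begin{equation}
  \frac{1}{\sqrt\tau}+\frac{V_k}{\tau}<\big|H_k^{(0)}\big|
  <\sqrt\tau-\frac{V_k}{\tau}. \label{eq:good}
\end{equation}
Let $\epsilon_\tau$ be the probability that \eqref{eq:good} fails. It
does not depend on $P$, and by stationarity and independence it does not
depend on $k$. As $\tau\to\infty$, the events \eqref{eq:good} increase
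to $\{H_k^{(0)}\neq0\}$. This event has probability one, because
$h(H_k^{(0)})\geq h_0>-\infty$ by \eqref{eq:assume}, so that $H_k^{(0)}$
has a density. Thus $\epsilon_\tau\to0$.

Since $U_k$ takes $m$ values, Fano's inequality gives
\begin{equation}
  \Ent(U_k|Y_k)\leq\epsilon_\tau\log m+\log2
  \qquad\text{if } r_k\geq L. \label{eq:fano}
\end{equation}
The exponents are independent and in one-to-one correspondence with the
inputs, so
\begin{align*}
  I\big(X_1^n;Y_1^n\big)&=n\log m-\Ent\big(U_1^n\big|Y_1^n\big)\\
  &\geq\sum_{k=1}^n\big(\log m-\Ent(U_k|Y_k)\big).
\end{align*}
Every summand is nonnegative, and \eqref{eq:fano} applies to a fraction
of them that tends to $1-L/\tau$. Therefore
\begin{equation}
  C(\SNR)\geq\Big(1-\frac L\tau\Big)
  \big((1-\epsilon_\tau)\log m-\log2\big). \label{eq:LOWER}
\end{equation}
For fixed $\tau$ we have $\log m/\log\log P\to1$ as $P\to\infty$, so
\begin{equation*}
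  \varliminf_{\SNR\to\infty}\frac{C(\SNR)}{\log\log\SNR}
  \geq\Big(1-\frac L\tau\Big)(1-\epsilon_\tau).
\end{equation*}
The right-hand side tends to $1$ as $\tau\to\infty$, which completes the
proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Conclusion}
\label{sec:conclusion}
Both halves of Theorem~\ref{thm:main} come from one count: power $P$
leaves room for about $\log P$ orders of magnitude. Regular fading hides
all but a bounded amount of any finer information. Conversely, when the
inputs rise steeply, their orders of magnitude can be read off the
outputs with high probability, except at $L$ positions per block. This
second half uses the assumptions \eqref{eq:assume} only to ensure that
$H_k^{(0)}\neq0$ almost surely, and its inputs also meet a peak-power
constraint.

The argument is aimed at the pre-loglog alone. The additive constant in
\eqref{eq:UPPER} is larger than that in \cite[Prop.~4]{klj}, and for
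fixed $\tau$ the bound \eqref{eq:LOWER} is asymptotically weaker than
\cite[Prop.~5]{klj}. The results of \cite{klitw,klj} on infinitely many
paths are not treated here.

\end{document}
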